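# A RANDOMIZED ALGORITHM FOR INCREMENTAL LINEAR FEASIBILITY WHICH REQUIRES $\tilde O((m+n)^{2.53}L)$ ARITHMETIC OPERATIONS

Claude

*Autonomous unpublished manuscript*

Suppose that $m$ linear inequalities in $n$ variables arrive one at a time. After each arrival we must give a point that satisfies all of them to within $\varepsilon$, or correctly declare that they have no solution of norm at most $\rho$. For a sequence fixed in advance, we give a randomized algorithm which does this with $\tilde O((m+n)^{2.53}L)$ operations on real numbers in total, where $L=\log_2(5\rho/\varepsilon)$. When $m$ and $n$ are of the same order the amortized cost per inequality is $\tilde O(n^{1.53}L)$, whereas cutting plane methods give $\tilde O(n^2L)$. If the inequalities may depend arbitrarily on the earlier answers, the exponent 2.53 becomes 2.89. For integer data, with $L$ defined by subdeterminants, feasibility is decided exactly after every arrival.

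*Key words:* Linear programming, dynamic algorithms, interior point methods, amortized complexity.

## 1. Introduction

Consider a linear program

$$\max\ c^Tx\quad\text{s.t.}\quad \alpha_i^Tx\ge\beta_i,\quad i=1,\dots,m,$$

with $x\in\mathbb R^n$, whose constraints are revealed one by one. A target value for the objective is one more constraint, so the basic question is feasibility. We are given $m$, $n$ and $\rho\ge\varepsilon>0$, and we assume $\|\alpha_i\|\le1$. Norms are Euclidean unless indicated otherwise. After the $t$th constraint arrives, and before the next is seen, an algorithm must do one of the following.

(i) Report a point $x$ with $\alpha_i^Tx>\beta_i-\varepsilon$ for all $i\le t$.

(ii) Halt, which is allowed only if no $x$ with $\|x\|\le\rho$ satisfies the first $t$ constraints.

We call this the *incremental feasibility problem*. Let $N=m+n$ and $L=\log_2(5\rho/\varepsilon)$.

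For a program given all at once, Vaidya [18] obtained a bound of $O(N^3L)$ operations. His method follows a path of centers and, like Karmarkar's [13], changes an entry of its scaling matrix only when that entry is wrong by a constant factor. There are $O(mL)$ such changes, each of quadratic cost. Performing the changes in batches has since brought the cost down to essentially that of matrix multiplication [4, 9, 20].

These improvements need the whole input in advance. The best bound we know of for the incremental problem comes from cutting plane methods [11, 16, 19]; see also [21]. They make $\tilde O(nL)$ queries, the fastest of them with $O(n^2)$ work per query, and a query is answered by scanning the constraints received so far. For $m\ge n$ the total is $\tilde O(mn^2L)$, so the cubic bound has remained. Faster dynamic algorithms are known for network flows [6, 8] and, at low accuracy, for packing and covering programs [3].

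There is a natural obstacle to improving the cubic bound. A method that keeps a center applies an inverse Hessian to each new cut. This is an online matrix-vector product, and such products are conjectured to take essentially quadratic time each [10]. Under that conjecture even least squares solutions cannot be maintained to high accuracy in truly subquadratic time per inserted row [12].

We show that feasibility avoids this obstacle. Let $\omega(1,1,\kappa)$ be the exponent of multiplying an $N\times N$ matrix by an $N\times N^\kappa$ matrix. Call $\kappa\in(0.5,0.6]$ *admissible* if $\omega(1,1,\kappa)<1+2\kappa$. The value $0.53$ is admissible [15]. For any admissible $\kappa$ and any sequence of constraints fixed in advance, our algorithm solves the incremental feasibility problem with high probability in

$$\tilde O(N^{2+\kappa}L)$$

operations. For $m=\Theta(n)$ this is $\tilde O(n^{1.53}L)$ per constraint. The same exponent is the best known for maintaining the solution of a system of linear *equations* under changes of rows [7].

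The bound also holds if the constraints are selected, in response to the answers, from a fixed family of polynomial size. For arbitrary dependence on the answers we obtain $\tilde O(N^{2.89}L)$. For integer data we decide feasibility exactly, either under insertions of constraints or under deletions of constraints and insertions of variables.

All our bounds are amortized, and they improve on cutting planes only when $m$ is at most about $n^{1.3}$. We count an arithmetic operation, comparison, square root or logarithm as one operation, and we do not analyze precision. Following the optimal value to within $\delta\rho$ costs a further factor of $1/\delta$. Under the conjecture of [10], no truly subquadratic method has polylogarithmic dependence on $1/\delta$.

Section 2 is an overview, and Section 3 contains the algorithm. Sections 4 and 5 treat the potential functions and the local optimizations, and Section 6 counts operations. Section 7 converts linear programs to the format used by the algorithm. Section 8 deals with adaptive inputs, and Section 9 with the lower bound for the optimal value.

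## 2. An overview

Until Section 7 we work with a *homogeneous problem*. We are given $L\ge1$, and vectors $a_1,\dots,a_m\in\mathbb R^n$ with $\|a_i\|\le1$ arrive one at a time. After $a_t$ arrives we must report $y$ with $a_i^Ty>0$ for all $i\le t$, or halt. Halting is allowed only if no unit vector $u$ has $a_i^Tu\ge2^{-L}$ for all $i\le t$.

Progress is measured by the convex potential

$$F(\lambda)=\tfrac12\|x(\lambda)\|^2-\sum_{i=1}^m\ln\lambda_i,\qquad x(\lambda)=\sum_{i=1}^m(\lambda_i-1)a_i,\qquad\lambda>0 .$$

This is a shifted form of the matrix scaling potential of Khachiyan and Kalantari [14]. We keep $\lambda_i=1$ until $a_i$ has arrived, so an arrival does not change $F$. Initially $F=0$, and we may halt once $F\le-mL-1$.

The algorithm runs in *phases*. A phase either handles $k$ arrivals or decreases $F$ by $\Omega(k)$, where $k$ is about $N^\kappa$. There are therefore $O(NL/k)$ phases, and each may use $\tilde O(Nk^2)$ operations.

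Let $P$ be the set of indices that arrived before the current phase. We keep numbers $d_i$ with

$$r_i:=d_i/\lambda_i\in[\tfrac12,2],$$

where $d_i=1$ for $i\notin P$. Put $b_i=d_ia_i$. Let $B$ be the $m\times n$ matrix whose $i$th row is $b_i^T$ for $i\in P$ and zero otherwise. We store

$$\begin{pmatrix}I&B^T\\B&-I\end{pmatrix}^{-1}=\begin{pmatrix}H^{-1}&W\\W^T&-K\end{pmatrix},\tag{2.1}$$

where

$$H=I+B^TB,\qquad W=H^{-1}B^T=B^TK,\qquad K=(I+BB^T)^{-1}=I-BW.$$

Let $R$ consist of the first $n$ columns of (2.1). Then $R^TR=H^{-1}$. The vector $\lambda$ and these matrices stay fixed until the phase ends.

We cannot afford to compute $H^{-1}v$ whenever $v$ involves a new constraint. We use $Z^TZv$ instead, where $Z=GR$ and $G$ is a random matrix with $\tilde O(k)$ rows. This vector is in general far from $H^{-1}v$ in norm, so the points we report need not be near any center. However, the error is spread over many constraints, and few slacks are seriously affected. We put those few into a *working set*, together with the new constraints and those whose multipliers change substantially.

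On the working set we minimize a model of $F$ in $\tilde O(k)$ variables, at a cost of $\tilde O(Nk)$ per step. A nearly stationary point of the model yields a vector that satisfies *every* constraint. A decrease of $k$ in the model yields a decrease of $\Omega(k)$ in $F$.

It remains to keep the working set small and the changes to $d$ few. Bounds on the lengths of single steps do not suffice, because $T$ steps of unit length can move about $T^2$ coordinates by a constant. We therefore move to the midpoint of the current point and an earlier one whenever this lowers the potential by at least 1. The squared movement over long intervals is then bounded by the decrease in potential.

Several ingredients come from earlier work. The lazy rule for $d$ is that of [13, 18], and from [18] we also take the idea of judging steps with an approximate Hessian by the potential alone. Batched updates and accounting on several scales appear in [4, 9]. Random sketches of interior point steps appear in [5, 17], and verifying a sketch's candidates exactly is a device used in [5]. Amortizing a potential over insertions is the approach of [6, 8] for flows. What is new here is the sketched model, which lets a dense constraint be enforced before its product with the inverse has been computed, and its combination with the midpoint rule.

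## 3. The algorithm

We assume that all the $a_i$ belong to a family of at most $U$ vectors fixed in advance, where $U\ge NL$. The algorithm knows only $U$. The choice within the family may depend on earlier answers. For a fixed sequence we may take $U=NL$. The notation $\tilde O$ hides constant powers of $\log U$. Set

$$k=\lceil N^\kappa\rceil,\quad \ell=\lfloor\log_2(300k)\rfloor+1,\quad\Theta=\ell(4\ell+4800)k,\quad s=97\Theta,\quad q=\lceil Cs\ln U\rceil,$$

where $C$ is a large absolute constant. Thus $s$ and $q$ are $\tilde O(k)$.

**The midpoint rule.** The rule builds a sequence $p^0,p^1,\dots$ of *accepted* points for a convex function $\phi$ with $\phi(p^0)=0$, and it has a *floor* $-\Gamma<0$. The *anchors* of an index $\tau\ge1$ are the points $p^{\tau-2^j}$ for which $2^j$ divides $\tau$.

Suppose we have a candidate $p$ for $p^\tau$ with $\phi(p)\le\phi(p^{\tau-1})$. While some anchor $p'$ satisfies

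$$\phi\big(\tfrac12(p+p')\big)\le\phi(p)-1,$$

replace $p$ by $\frac12(p+p')$. If at any moment $\phi(p)\le-\Gamma$, stop and say that the floor is reached. Otherwise accept the final $p$ as $p^\tau$.

**The model.** At the start of a phase let $x=x(\lambda)$. Define $g_i=r_i-b_i^Tx$ for $i\in P$ and $g_i=0$ otherwise, and put $\bar x=x+Wg$. Draw a $q\times N$ matrix $G$ with independent uniform entries $\pm1/\sqrt q$, and put $Z=GR$. We call $Z$ *good* if

$$\tfrac12\|Rv\|^2\le\|Zv\|^2\le2\|Rv\|^2\tag{3.1}$$

for every linear combination $v$ of at most $s$ members of the family.

The variables of the model are pairs $p=(e,\xi)$ of vectors in $\mathbb R^m$. For a set $S$ of indices that have arrived, let $V(S)$ be the space of pairs in which $e$ is supported on $S$, and $\xi$ is a multiple of $g$ plus a vector supported on $S\cap P$. We use three linear functions of $p$,

$$v=\sum_ie_ib_i,\qquad z=K\xi-W^Tv,\qquad\tilde z=K\xi-BZ^TZv,$$

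and the quadratic form $Q(p)=\|Zv\|^2+\xi^TK\xi$. Both $z$ and $\tilde z$ vanish outside $P$.

Let $\chi(t)=t+1-\ln(t+2)$ for $-2<t\le-1$, and $\chi(t)=0$ for $t\ge-1$. This function is nonnegative, convex and continuously differentiable. The model is

$$f(p)=\tfrac12Q(p)+\bar x^Tv-g^TK\xi-\sum_i\ln(1+r_ie_i)+\sum_{i\in P}\chi(z_i).$$

It is convex, it does not depend on $S$, and $f(0)=0$.

At a point $p$ put $w_i=r_i/(1+r_ie_i)$ and $h_i=\min(1,2+z_i)^{-2}$. For a direction $\Delta\in V(S)$ write $\Delta e,\Delta\xi,\Delta v,\Delta z,\Delta\tilde z$ for the associated vectors, and define

$$E(\Delta)=Q(\Delta)+\sum_{i\in S}(w_i\Delta e_i)^2+\sum_{i\in S\cap P}h_i(\Delta z_i)^2 .$$

This form is positive definite on $V(S)$.

**A phase.** Initially $\lambda=d=(1,\dots,1)$ and $P=\emptyset$. Every phase begins with $p=0$ and $S=\emptyset$, and proceeds as follows.

(1) Find the $\Delta\in V(S)$ that minimizes $\nabla f(p)^T\Delta+\frac12E(\Delta)$, and let $\nu=\sqrt{E(\Delta)}$. If $\nu>1/10$, go to (3).

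(2) Let $\gamma_i=-\chi'(z_i)-h_i\Delta z_i$ for $i\in S\cap P$, and $\gamma_i=0$ otherwise. Report

$$y=\bar x+Z^TZ(v+\Delta v)+W\gamma .$$

If $k$ vectors have arrived in this phase, go to (5). Otherwise wait for the next vector, add its index to $S$, and go to (1).

(3) Set $p:=p+\Delta/(20\nu)$, and apply the midpoint rule for $f$ with floor $-k$. If the floor is reached, go to (5).

(4) Add to $S$ every $i\in P$ with $\max(|z_i|,|\tilde z_i|)>1/4$. Go to (1).

(5) Set $\lambda_i:=\lambda_i+d_i(z_i+e_i)/17$ for all $i$, and apply the midpoint rule for $F$ with floor $-mL-1$. If the floor is reached, halt.

(6) Reset $d_i:=\lambda_i$ wherever $d_i/\lambda_i\notin[\frac12,2]$. Add the new indices to $P$, and update (2.1).

The sequence of accepted points for $f$ starts afresh in each phase. The sequence for $F$ runs through the whole execution and gains one point per phase.

**Theorem 1.** *Let $\kappa$ be admissible, and let the vectors come from a fixed family of size at most $U$, where $U\ge NL$. With probability at least $1-1/U$ the algorithm solves the homogeneous problem in $\tilde O(N^{2+\kappa}L)$ operations.*

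The theorem rests on five lemmas.

**Lemma 1.** *Suppose that $\lambda_i=1$ for $i>t$, and that a unit vector $u$ has $a_i^Tu\ge2^{-L}$ for all $i\le t$. Then $F(\lambda)>-mL-1$.*

**Lemma 2.** *Suppose that $Z$ is good. Then $|S|\le s$ throughout the phase, step (3) is executed at most $300k$ times, and every accepted point has $Q(p)\le\Theta$. Each reported $y$ has $a_i^Ty>0$ for every vector $a_i$ received so far.*

**Lemma 3.** *Suppose that $Z$ is good and $|S|\le s$. Then the assignment in step (5) produces a positive vector $\lambda'$ with $F(\lambda')\le F(\lambda)+f(p)/17$.*

**Lemma 4.** *Given the history before a phase, the following holds with probability at least $1-1/(50U^2)$. The matrix $Z$ is good, and the phase up to and including the assignment in step (5) can be carried out with $O(1)$ products of $q\times N$ by $N\times N$ matrices and $\tilde O(N^2+Nk^2)$ further operations.*

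**Lemma 5.** *Suppose that $Z$ is good in every phase. Then the numbers $d_i$ are reset $\tilde O(mL)$ times in all, and the midpoint rule for $F$ takes $\tilde O(NmL)$ operations in all.*

Lemmas 1 and 3 are proved in Section 4, Lemma 2 in Section 5, and Lemmas 4 and 5 in Section 6.

**Proof of Theorem 1.** Suppose that the event of Lemma 4 occurs in each phase. The answers are correct by Lemmas 1 and 2. We always have $f(p)\le0$, so by Lemma 3 no phase increases $F$, and a phase that reaches its floor decreases $F$ by at least $k/17$. Every other completed phase receives $k$ vectors. The number of phases is therefore at most

$$\frac{17(mL+1)+m}{k}+2\le37U .\tag{3.2}$$

A union bound gives the stated probability.

Since $\kappa$ is admissible, the work counted in Lemma 4 is $\tilde O(N^{1+2\kappa})$ per phase, and so $\tilde O(N^{2+\kappa}L)$ in total.

Changing at most $k$ rows of $B$ changes the matrix inverted in (2.1) by a matrix of rank at most $2k$, and that matrix is nonsingular for every $B$. The Woodbury formula updates the inverse with a constant number of rectangular products and one inversion of order at most $2k$. The exponent of rectangular multiplication is symmetric in its three arguments, so this costs $O(N^{1+2\kappa})$. By Lemma 5 and (3.2), step (6) needs $\tilde O(NL/k)$ such updates in all. The bound follows. □

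## 4. Potential functions

We first bound $F$ from below.

**Proof of Lemma 1.** We have

$$\tfrac12\|x(\lambda)\|^2\ge\|x(\lambda)\|-\tfrac12\ge u^Tx(\lambda)-\tfrac12\ge\sum_{i\le t}(2^{-L}\lambda_i-1)-\tfrac12 .$$

Since $2^{-L}\lambda_i-1\ge\ln(2^{-L}\lambda_i)$, it follows that $F(\lambda)\ge-tL\ln2-\frac12>-mL-1$. □

Next we show that progress in the model is progress in $F$.

**Proof of Lemma 3.** The definitions give $B^Tz+v=W\xi+H^{-1}v$. We also have $H^{-1}W=WK$ and $W^TW+K^2=K$. On expanding the squares the mixed terms cancel, and so

$$\|B^Tz+v\|^2+\|z\|^2=\|Rv\|^2+\xi^TK\xi\le2Q(p),\tag{4.1}$$

where the inequality uses (3.1).

Let $\eta=1/17$. Then

$$\lambda_i'/\lambda_i=1+\eta r_i(z_i+e_i)=\eta(1+r_ie_i)+(1-\eta)(1+r_iz_i/16).$$

As $p$ is in the domain of $f$, we have $1+r_ie_i>0$ and $r_iz_i/16>-1/4$. Thus $\lambda'>0$. Now use the concavity of the logarithm, the inequality $-\ln(1+t)\le-t+t^2$ for $t\ge-1/2$, and $r_i\le2$. These give

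$$-\ln(\lambda_i'/\lambda_i)\le\eta\left(-\ln(1+r_ie_i)-r_iz_i+\tfrac14z_i^2\right).$$

Moreover $x(\lambda')=x+\eta(B^Tz+v)$, and $\eta^2/2\le\eta/4$. Hence

$$F(\lambda')-F(\lambda)\le\eta\Big(\tfrac14\|B^Tz+v\|^2+\tfrac14\|z\|^2+x^Tv-g^Tz-\sum_i\ln(1+r_ie_i)\Big).$$

Finally, $x^Tv-g^Tz=\bar x^Tv-g^TK\xi$. By (4.1) and $\chi\ge0$, the right side is at most $\eta f(p)$. □

The next lemma describes what the midpoint rule achieves. We shall apply it to both $f$ and $F$. Define

$$J(p,p')=\tfrac12\phi(p)+\tfrac12\phi(p')-\phi\big(\tfrac12(p+p')\big)\ge0 .$$

A *dyadic interval* is an interval $[\tau-2^j,\tau]$ in which $2^j$ divides $\tau$. For $T\ge1$ let $\ell_T=\lfloor\log_2T\rfloor+1$. Every interval $[0,\tau]$ with $\tau\le T$ can be divided into at most $\ell_T$ dyadic intervals. Every subinterval of $[0,T]$ with integer endpoints can be divided into at most $2\ell_T$ of them.

**Lemma 6.** *Suppose that the midpoint rule has accepted $p^0,\dots,p^T$. Then*

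$$\sum_{[\sigma,\tau]}J(p^\sigma,p^\tau)\le\tfrac12\ell_T\Gamma+2T,$$

*where the sum is over the dyadic intervals in $[0,T]$. The rule makes at most $\Gamma+1$ replacements in all.*

**Proof.** If $[\sigma,\tau]$ is dyadic, then $p^\sigma$ is an anchor of $\tau$. Since $p^\tau$ was accepted, the value of $\phi$ at their midpoint exceeds $\phi(p^\tau)-1$. Therefore

$$J(p^\sigma,p^\tau)\le\tfrac12\big(\phi(p^\sigma)-\phi(p^\tau)\big)+1 .$$

For each of the $\ell_T$ possible lengths, the differences telescope to at most $\Gamma$. There are at most $2T$ intervals, which proves the inequality. The last assertion holds because $\phi$ never increases and each replacement lowers it by at least 1. □

## 5. Local optimizations

In this section we prove Lemma 2. We need to know that $Q$ controls both $z$ and $\tilde z$.

**Lemma 7.** *Suppose that $Z$ is good, $|S|\le s$ and $p\in V(S)$. Let $X\subseteq P$ with $|X|\le s$. Then*

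$$\|z\|^2\le3Q(p)\qquad\text{and}\qquad\sum_{i\in X}\tilde z_i^2\le3Q(p).$$

**Proof.** Since $0\prec K\preceq I$, we have $\|K\xi\|^2\le\xi^TK\xi$. Since $W^T$ is a block of $R$, we have $\|W^Tv\|\le\|Rv\|\le\sqrt2\|Zv\|$. The first bound now follows from the Cauchy–Schwarz inequality.

Let $B_X$ consist of the rows of $B$ indexed by $X$. From $BR^TRB^T=I-K$ we see that $RB_X^T$ has operator norm at most 1. By (3.1), $ZB_X^T$ has operator norm at most $\sqrt2$. Thus $\|B_XZ^TZv\|\le\sqrt2\|Zv\|$, and the second bound follows in the same way. □

**Proof of Lemma 2.** We show by induction that $|S|\le s$ whenever step (1) begins. By step (4), at such a moment

$$|z_i|,\ |\tilde z_i|\le\tfrac14\quad\text{for all } i\in P\setminus S\tag{5.1}$$

at every point accepted so far in the phase, including the current one.

*The decrease in step (3).* Here $\nu>1/10$, and $\nabla f(p)^T\Delta=-\nu^2$. The step taken has length $1/20$ in the norm given by $E$. Along it, each $1+r_ie_i$ stays above $19/20$ of its initial value. For $i\in S\cap P$, the quantity $2+z_i$ stays above $\frac{19}{20}h_i^{-1/2}$. For $i\in P\setminus S$, Lemma 7 and (5.1) give $|z_i|\le\frac14+\frac{\sqrt3}{20}<1$, so the term $\chi(z_i)$ remains zero.

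It follows that the second derivative of $f$ along the step, which exists except at finitely many points, is bounded by $(20/19)^2E$. Hence

$$f\Big(p+\frac{\Delta}{20\nu}\Big)-f(p)\le-\frac{\nu}{20}+\frac1{2\cdot19^2}<-\frac1{300}.$$

The floor is therefore reached within $300k$ executions of step (3).

*The size of the working set.* Suppose that step (3) accepts $p^T$, so that $T<300k$. The function $f-\frac12Q$ is convex, and so $J(p,p')\ge Q(p-p')/8$. Lemma 6 with $\Gamma=k$ gives

$$\ell\sum_{[\sigma,\tau]}Q(p^\tau-p^\sigma)\le\ell(4\ell k+16T)\le\Theta .\tag{5.2}$$

Each accepted point is a sum of at most $\ell$ of these differences. In particular $Q(p^T)\le\Theta$.

Suppose that $|S\cap P|>96\Theta$ after step (4). Choose $X\subseteq S\cap P$ with $|X|=96\Theta+1\le s$. Each $i\in X$ has $z_i^2+\tilde z_i^2>1/16$ at some accepted point. By the Cauchy–Schwarz inequality,

$$\frac1{16}<\ell\sum_{[\sigma,\tau]}\Big(z_i(p^\tau-p^\sigma)^2+\tilde z_i(p^\tau-p^\sigma)^2\Big).$$

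All the differences lie in $V(S)$ for the set $S$ as it was before step (4), so Lemma 7 applies to them. Summing over $X$ and using (5.2) gives $|X|/16<6\Theta$, a contradiction. As at most $k$ indices of $S$ lie outside $P$, we get $|S|\le96\Theta+k\le s$. This completes the induction.

*The reported vector.* Now let $\nu\le1/10$. Mark quantities evaluated at $p+\Delta$ with a superscript $+$. Put $\pi_i=w_i(1-w_i\Delta e_i)$ for $i\in S$. Since $|w_i\Delta e_i|\le\nu$, each $\pi_i$ is positive. By (5.1), $\chi'(z_i)=0$ outside $S$. The optimality condition in step (1) therefore says that

$$y^Tv'-\sum_{i\in S}\pi_ie_i'+(\xi^+-g-\gamma)^TK\xi'=0$$

for every $(e',\xi')\in V(S)$, where $v'=\sum_ie_i'b_i$.

Taking $\xi'=0$ shows that $b_i^Ty=\pi_i>0$ for all $i\in S$. This covers every vector that arrived during the phase.

Taking $e'=0$ and $\xi'=\xi^+-g-\gamma$ shows that $\xi^+=g+\gamma$, since $K$ is positive definite. Let $i\in P\setminus S$. From $BW=I-K$ and $\gamma_i=0$ we obtain $b_i^T\bar x=r_i-(Kg)_i$ and $b_i^TW\gamma=-(K\gamma)_i$. Hence

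$$b_i^Ty=r_i-(K\xi^+)_i+b_i^TZ^TZv^+=r_i-\tilde z_i^+ .$$

By (5.1) and Lemma 7 with $X=\{i\}$, we have $|\tilde z_i^+|\le\frac14+\frac{\sqrt3}{10}<\frac12\le r_i$. So $b_i^Ty>0$ for these indices as well. □

## 6. Amortizing the operations

We use two standard facts about a matrix $G$ with $q$ rows and independent uniform entries $\pm1/\sqrt q$. Here $c_1,c_2>0$ are absolute constants.

(a) For fixed vectors $u,u'$ and $0<\theta<1$, the inequality $|(Gu)^TGu'-u^Tu'|\le\theta\|u\|\|u'\|$ fails with probability at most $4\exp(-c_1\theta^2q)$. This follows from [1] by polarization.

(b) For a fixed subspace of dimension at most $s$, the inequalities $\frac12\|u\|^2\le\|Gu\|^2\le2\|u\|^2$ hold throughout the subspace, except with probability at most $2\exp(c_2s-c_1q)$ [2].

We also use the fact that matrices of order $s$ can be multiplied and inverted in $O(s^{2.4})$ operations.

**Proof of Lemma 4.** The matrix $R$ is determined before $G$ is drawn. At most $U^s$ subspaces are involved in (3.1). By (b), for large $C$ the matrix $Z$ is good except with probability $1/(100U^2)$. Assume that it is good, so that Lemma 2 applies.

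At the start of the phase we draw an independent copy $G'$ of $G$. We compute $Z$, $ZB^T$, $Z'=G'R$ and $Z'B^T$. These are the products mentioned in the lemma. We compute $x$, $g$, $\bar x$, $Kg$ and $g^TKg$ in $O(N^2)$ operations. The single evaluation of the whole vector $z$ in step (5) has the same cost.

The problem in step (1) has at most $2s+1$ variables: the coordinates of $e$ and $\xi$ on the working set, and the coefficient of $g$. The last is omitted if $g$ is supported on $S$. Besides stored quantities, its coefficients involve the numbers

$$\bar x^Tb_j,\qquad (Zb_i)^TZb_j,\qquad (W^Tb_j)_i\qquad(i,j\in S).$$

We compute those involving an index when that index enters $S$, at a cost of $O(Nq+qs+Ns)=\tilde O(Nk)$ per index. The system in step (1) can then be formed and solved in $O(s^{2.4})$ operations. This is $\tilde O(Nk)$ because $k=O(N^{0.6})$.

The vectors $e$ and $\gamma$ have at most $s$ nonzero entries, and so does $\xi$ apart from its multiple of $g$. Hence $v$, $Zv$, $K\xi$, $\tilde z$ and $y$ can all be computed in $\tilde O(Nk)$ operations. Given $v$ and $K\xi$, a single coordinate of $z$ costs $O(n)$.

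At all the points considered by the midpoint rule, $|z_i|<1$ for $i\in P\setminus S$. This holds for the anchors and the first candidate by Section 5, and it is preserved by taking midpoints. So an evaluation of $f$ costs $\tilde O(Nk)$. By Lemmas 2 and 6 there are $O(k\ell)$ evaluations.

It remains to find, in step (4), the indices with $|z_i|>1/4$. For $i\in P$ we have $(W^Tv)_i=(Rb_i)^TRv$, so we estimate $z_i$ by

$$\hat z_i=(K\xi)_i-(Z'b_i)^TZ'v .$$

We compute $z_i$ exactly wherever $|\hat z_i|>3/16$, and base the decision on the exact value.

To analyze this, consider the execution that uses the exact vector $z$ throughout. Its points and answers, and hence the arriving vectors, are independent of $G'$. At its accepted points $\|Rv\|^2\le2\Theta$, and $\|Rb_i\|\le1$ for $i\in P$. Apply (a) with $\theta=1/(16\sqrt{2\Theta})$ to the at most $300km$ pairs of vectors involved. For large $C$, all the estimates have error at most $1/16$, except with probability $1/(100U^2)$.

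In that event no index is missed, so the two executions coincide. Every index that is checked has $|z_i|>1/8$. Since $\|z\|^2\le3\Theta$, at most $192\Theta$ indices are checked each time, and step (4) costs $\tilde O(Nk)$.

Steps (1)–(4) are executed $O(k)$ times, and at most $s$ indices enter $S$. The lemma follows. □

**Proof of Lemma 5.** Let $\lambda^0,\dots,\lambda^T$ be the accepted points for $F$. The count (3.2) uses only Lemmas 2 and 3, and it gives $T=O(mL)$. Discarding the convex quadratic part of $F$, we have

$$J(\lambda^\sigma,\lambda^\tau)\ge\sum_i\ln\frac{\lambda_i^\sigma+\lambda_i^\tau}{2\sqrt{\lambda_i^\sigma\lambda_i^\tau}}=\sum_i\ln\cosh\Big(\tfrac12\ln\frac{\lambda_i^\tau}{\lambda_i^\sigma}\Big).\tag{6.1}$$

When $d_i$ is reset, $\ln\lambda_i$ has changed by more than $\ln2$ since the previous reset, or since the start. Divide this period into at most $2\ell_T$ dyadic intervals. On one of them $\ln\lambda_i$ changes by at least $\ln2/(2\ell_T)$, and there the $i$th term of (6.1) is $\Omega(\ell_T^{-2})$. Different resets of $d_i$ give different intervals. By Lemma 6 with $\Gamma=mL+1$, the total number of resets is

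$$O\big(\ell_T^2(\ell_TmL+T)\big)=\tilde O(mL).$$

The map $\lambda\mapsto x(\lambda)$ is affine. If we store $x(\lambda)$ with each point, a test in the midpoint rule costs $O(N)$. By Lemma 6 there are $O(\ell_T(T+mL))$ tests. □

## 7. Converting linear programs to the homogeneous format

For a system $Ax\ge\beta$ with integer data, let $D\ge1$ bound the absolute values of all subdeterminants of $A$. Following [18], we measure the size of the system by

$$L_0=\log_2D+\log_2\max(1,\|\beta\|_\infty)+\log_2(m+n).$$

Here $m$, $n$ and $A$ include all constraints and variables that ever appear. We assume that these dimensions and an upper bound on $L_0$ are known in advance.

**Theorem 2.** *Let $\kappa$ be admissible. Each of the following holds with probability at least $1-1/N$.*

(i) *If the constraints come from a fixed family of size at most $U$, where $U\ge NL$, the incremental feasibility problem can be solved in $\tilde O(N^{2+\kappa}L)$ operations.*

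(ii) *Suppose in addition that $\|c\|\le1$ and $0<\delta\le1$. In $\tilde O(N^{2+\kappa}L/\delta)$ operations we can ensure that each reported $x$ also satisfies $c^Tx>c^Tx^*-\delta\rho-\varepsilon$ for every $x^*$ of norm at most $\rho$ that satisfies the current constraints. Here $\tilde O$ also hides powers of $\log(1/\delta)$.*

(iii) *For integer data, feasibility can be decided exactly after every insertion of a constraint, in $\tilde O(N^{2+\kappa}L_0)$ operations in total. The same holds for a sequence of updates each of which deletes a constraint or inserts a variable. If only the decisions are revealed, the updates may be chosen adaptively.*

**Proof.** (i) By scaling we may assume $\rho=1$. If some $\beta_i>1$ we halt. If $\beta_i<-1$ we replace it by $-1$, which loses no solution in the unit ball. Apply Theorem 1 in dimension $n+1$ to

$$a_0=(0,1),\qquad a_i=\tfrac13(\alpha_i,\ \varepsilon-\beta_i).$$

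An answer $(y',y_0)$ has $y_0>0$, and $x=y'/y_0$ satisfies $\alpha_i^Tx>\beta_i-\varepsilon$. If some $x^*$ in the unit ball satisfies the constraints, the unit vector $u$ in the direction $(x^*,1)$ has $a_i^Tu\ge\varepsilon/5=2^{-L}$ for all $i$. In that case the algorithm does not halt.

(ii) Run (i) with the extra constraint $c^Tx\ge\theta$, starting from $\theta=\rho$. Whenever a run halts, lower $\theta$ by $\delta\rho$ and start an independent run on the constraints received so far. Every feasible $x^*$ in the ball then satisfies $c^Tx^*\le\theta+\delta\rho$. If a run with $\theta\le-\rho$ halts, there is no feasible point in the ball, and we stop. There are $O(1/\delta)$ runs. We enlarge $U$ by this factor to preserve the probability bound.

(iii) By Cramer's rule, a feasible system has a solution of norm at most $2^{2L_0}$. By Farkas' lemma and Cramer's rule, an infeasible system admits an integer vector $w\ge0$ with $A^Tw=0$ and $\beta^Tw\ge1$, which has at most $n+1$ nonzero entries, each at most $D$. Then $\sum_iw_i\le2^{L_0}$, so no point satisfies every constraint with error less than $2^{-L_0}$.

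Divide all constraints by $2^{L_0}$, so that the rows have norm at most 1. Apply (i) with $\rho=2^{2L_0}$ and $\varepsilon=2^{-2L_0}$. The algorithm halts exactly when the system first becomes infeasible.

For the second kind of update, apply the same method to the system

$$w\ge0,\qquad A^Tw=0,\qquad\beta^Tw\ge1,$$

which is feasible exactly when the original one is not. Deleting constraint $i$ inserts the inequality $-w_i\ge0$. Inserting a variable inserts an equation, that is, two inequalities. This system has dimensions $O(N)$ and size $O(L_0)$.

Finally, correct decisions are determined by the input. Once its own random choices are fixed, an adaptive source therefore produces one fixed sequence for as long as the decisions are correct. The bound for that sequence applies. □

## 8. Constraints that depend on the earlier answers

The reported vectors carry information about $Z$. A source that sees them, and is not confined to a small family, might choose vectors that violate (3.1). Using each sketch for only one answer removes this difficulty.

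**Theorem 3.** *Suppose that each constraint may depend arbitrarily on all earlier answers. With probability at least $1-1/N$, the incremental feasibility problem can be solved in $\tilde O(N^{2.89}L)$ operations, where $\tilde O$ hides powers of $\log(NL)$.*

**Proof.** By Section 7 it suffices to treat the homogeneous problem. Take $k=\lceil N^{0.444}\rceil$ and $U=(NL)^2$. At the start of a phase draw $k+1$ independent pairs $(G,G')$, and compute their products with $R$ and $B^T$ together.

After each arrival, start a new *run* of steps (1)–(4) with an unused pair. The run begins with $p=0$ and with $S$ equal to the set of indices that arrived during the phase. It ends by reporting a vector or by reaching the floor. Step (5) uses the last run of the phase.

An unused pair has had no influence on any answer, so it is independent of the vectors received so far. We may therefore take these vectors as the family. The proofs of Lemmas 2–4 apply to each run, since they need only that $S\cap P$ is initially empty, that $|S\setminus P|\le k$, and that $k=O(N^{0.6})$. Lemma 5 and the bound (3.2) on the number of phases are unchanged. A union bound over all runs gives the stated probability.

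The runs of one phase cost $\tilde O(Nk^3)$, and the $O(N^2)$ preparation is needed only once. The sketches require products of $\tilde O(k^2)\times N$ by $N\times N$ matrices. Cut these into square blocks of order $k^2$. As the exponent of square multiplication is less than $2.373$ (see [15]), they cost $\tilde O(N^2k^{0.746})$. This also bounds an update of (2.1) of rank $2k$.

Both costs are $\tilde O(N^{2.332})$. There are $\tilde O(NL/k)$ phases and updates, so the total is $\tilde O(N^{2.888}L)$. □

## 9. Maintaining the optimal value

We close by explaining the factor $1/\delta$ in Theorem 2(ii). The *online matrix-vector conjecture* [10] concerns multiplying an $n\times n$ Boolean matrix $M$ by $n$ vectors presented one at a time. It states that, for any constant $\zeta>0$, no algorithm does this in total time $O(n^{3-\zeta})$ with error probability at most $1/3$.

It is shown in [10] that the conjecture implies the same bound for deciding whether $u_t^TMv_t\ne0$, for $n$ pairs $u_t,v_t\in\{0,1\}^n$ presented one at a time. In this section time is measured in the machine model of the conjecture. The reduction follows the pattern of those in [10].

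**Theorem 4.** *Assume the online matrix-vector conjecture, and let $\zeta>0$. Consider linear programs with $O(n)$ variables, $O(n)$ constraints and integer coefficients of magnitude $O(n^3)$. No algorithm with error probability at most $1/3$ maintains their optimal value to within $1/3$, under insertions of constraints, in total time $O(n^{3-\zeta})$.*

**Proof.** Start with the program that minimizes $x_0$ subject to $x_0\ge0$, $x\in[0,1]^n$ and $y=Mx$. On the cube the function $\|x-v_t\|_1$ is affine. When the $t$th pair arrives, insert the linear constraint

$$x_0\ge3n^2t+u_t^Ty+n\|x-v_t\|_1 .$$

The last two terms have a sum in $[0,2n^2]$, so this constraint implies the ones inserted earlier. Every entry of $u_t^TM$ is at most $n$, so that sum is minimized at $x=v_t$. The optimal value is therefore $3n^2t+u_t^TMv_t$. Knowing it to within $1/3$ decides whether $u_t^TMv_t\neq0$. □

We do not know whether the exponent in Theorem 1 can be lowered, or whether an amortized bound of $\tilde O(n^{1+\kappa}L)$ holds when $m$ is much larger than $n$.
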